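# Exact Scaling Law for Time Series Forecasting: Universal Exponents and a Cube-Root Optimal Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral theories of neural scaling take two inputs: the decay of the PCA spectrum, and the way the target is spread over the principal components. The second is normally assumed. We prove that in forecasting it is forced. For stationary Gaussian series with a regular Zipf spectrum of any exponent $\alpha>1$, the optimal forecast has a coefficient of order $1/i$ on the $i$-th component.

From this we derive the asymptotically exact loss of the best rotation-invariant learner. This class contains all fully connected networks trained by gradient descent from a Gaussian initialization. With look-back horizon $H$, $N$ components and $D$ independent training windows, the loss exceeds the Bayesian loss by order $H/N+\sqrt{H/D}$, with explicit constants. Under long memory the optimal horizon grows as $D^{1/3}$ and the excess loss decays as $D^{-1/3}$. None of these exponents depends on $\alpha$. In contrast, a fixed low-pass filter in logarithmic time reaches $D^{-1+\varepsilon}$.

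## 1 Introduction

Shi, Ma, Ma and Li [1] observed that forecasting models have an optimal look-back horizon, and that it grows with the amount of data. They also found that the PCA eigenvalues of input windows follow a Zipf law $\lambda_i\propto i^{-\alpha}$. Their theory connects the two observations heuristically. Keeping $n$ intrinsic coordinates should cost about $\sum_{i>n}\lambda_i\asymp n^{1-\alpha}$, and balancing this against estimation error gives, in one of their regimes, an optimal dimension of order $D^{1/\alpha}$.

This leaves two questions. **Which scaling law does a Zipf spectrum imply?** Variance that is discarded need not be variance that helps to predict. **Why should a longer window hurt?** A learner could ignore the extra input, so some property of the learner must prevent this.

We answer both questions for stationary Gaussian series. Our contributions are:

1. **The alignment of the target is universal** (Theorem 1). Keeping $n$ principal components costs an explicit constant times $H/n$, for every $\alpha$. This agrees in order with $n^{1-\alpha}$ only at $\alpha=2$.
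2. **An exact joint law in horizon, dimension and data** (Theorem 3). Its lower bound covers every rotation-invariant learner, including feature-learning networks of any width and depth. The upper bound matches it, constant included.
3. **A cube-root optimal horizon** (Corollary 4). Past this horizon, no regularization or tuning within the class prevents the loss from rising.
4. **Architecture changes the exponent** (Section 4). For one lead time, no learner in the class beats ridge regression by more than a factor $4/\pi$. A fixed preprocessing that uses the order of time improves the data exponent from $1/3$ to $1-\varepsilon$.

All proofs are in the appendices.

## 2 Related Work

### 2.1 Time Series Forecasting

Scaling laws for forecasters have been fitted in [1, 2, 3], and [4] explains the value of long windows by process identification. Linear and low-pass models are strong empirical baselines [5, 6].

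In prediction theory, eigenvalue asymptotics on a fixed interval go back to Widom [7]. The closest analytic results to Theorem 1 are [8, 9]. They give eigenfunction asymptotics and small-noise *filtering* errors for particular fractional processes, with exponents that depend on the process. We treat *forecasting*, for a general class of spectra and uniformly over large windows.

Our proof uses Bode's phase formula, the Yovits–Jackson formula [10], and the description of a finite window as the intersection of a past and a future [11, 12]. The $1/H$ cost of a finite window under long memory is known in related settings [11, 13]. We reprove it under our assumptions and do not claim that rate as new.

### 2.2 Scaling Law and Related Theory

Solvable scaling models impose a separate decay hypothesis on the target, called a source condition [14, 15, 16]. So do recent results for linear recurrent networks [17] and functional autoregression [18]. For language, [19] predicts an exponent from two measured statistics. Here the source condition is a theorem.

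Lower bounds from rotation invariance appear in [20, 21]. The closest is [22], which treats noisy regression with a rotationally symmetric input law. We borrow its idea of averaging over rotations. Our inputs are far from isotropic, so we rotate only within narrow spectral blocks. The resulting shrinkage calculation is of Pinsker's type [23].

## 3 Theory for the Scaling Law

### 3.1 Forecasting in Principal Components

Let $x$ be a centered stationary Gaussian process on $\mathbb R$, with covariance
$$k(t)=\frac1{2\pi}\int e^{\mathrm i\omega t}f(\omega)\,d\omega .$$
Fix lead times $0<s_1<\dots<s_S$. The input is the window $X(u)=x(-u)$, $0\le u\le H$. The target is $Y=(x(s_l))_{l\le S}$.

Let $K$ be the operator on $L^2[0,H]$ with kernel $k(u-v)$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues and $e_i$ for its orthonormal eigenfunctions, with signs chosen so that $e_i(0)\ge0$. The variables $z_i=\langle X,e_i\rangle/\sqrt{\lambda_i}$ are independent standard normals, and
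$$\mathbb E[Y\mid X]=\sum_i b_iz_i,\qquad b_i=\mathbb E[Yz_i]\in\mathbb R^S .$$
As in the experiments of [1], the leading components serve as the intrinsic space.

### 3.2 Formulation

#### 3.2.1 Assumptions

Put $\Theta=\omega\,d/d\omega$. We assume that $f$ is even, is positive and smooth on $(0,\infty)$, and satisfies the following.

1. **Zipf tail:** $\omega^\alpha f(\omega)\to1$ as $\omega\to\infty$, for some $\alpha>1$. The value 1 only fixes the units of $x$.
2. **Memory:** $\omega^\beta f(\omega)$ has a finite positive limit as $\omega\downarrow0$, for some $\beta\in[0,1)$. Long memory means $\beta>0$.
3. **Regularity:** $\Theta^j\log f$ is bounded for each $j\ge1$.

Examples are Matérn processes, rational spectra without real zeros, and $f=|\omega|^{-\beta}(1+\omega^2)^{(\beta-\alpha)/2}$.

Let $x(t)=\int_{-\infty}^t\psi(t-u)\,dW(u)$ be the Wold representation. Let $\Sigma$ be the conditional covariance of $Y$ given the whole past. It is positive definite: $0$ lies in the support of $\psi$, so the functions $\psi(s_l-\cdot)$ are linearly independent on $(0,\infty)$. Define
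$$p=(\psi(s_l))_{l\le S},\qquad J=p^\top\Sigma^{-1}p,\qquad V=\operatorname{tr}\Sigma .$$
We assume $p\ne0$. The process and the lead times are fixed throughout.

#### 3.2.2 Loss: Overall

A learner receives $D$ independent copies of $(X^{(N)},Y)$, where $X^{(N)}=(\sqrt{\lambda_i}z_i)_{i\le N}$. The case $N=\infty$ is the raw window. Its loss is $\mathbb E|Y-F(X^{(N)})|^2$ on a fresh copy, where $F$ is the fitted function.

The learner may be randomized. It is **rotation invariant** if applying one orthogonal map to all training inputs and to the test input leaves the law of its prediction unchanged. This holds for any network whose first layer is fully connected, has an i.i.d. centered Gaussian initialization, and is trained by gradient descent or SGD [20, 21]. Depth, width, momentum, weight decay and stopping time are unrestricted.

Let $L^*(H,N,D)$ be the infimum of the loss over all rotation-invariant learners, including those tuned to $f$. Put $V_H=\mathbb E|Y-\mathbb E[Y|X]|^2$. Every learner has loss
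$$V_H+\sum_{i>N}|b_i|^2+\mathcal E,\qquad \mathcal E=\mathbb E\Big|F(X^{(N)})-\sum_{i\le N}b_iz_i\Big|^2. \tag{1}$$

#### 3.2.3 Bayesian Loss

**Theorem 1 (universal alignment).** *Let $c_i=\sqrt{\alpha H}/(\pi i)$. As $H\to\infty$ and $n/H\to\infty$,*
$$\lambda_n\sim\Big(\frac H{\pi n}\Big)^{\alpha},\qquad \sum_{i>n}|b_i-c_ip|^2=o\Big(\frac Hn\Big).$$
*In particular, $\sum_{i>n}|b_i|^2\sim\alpha|p|^2H/(\pi^2n)$.*

The intuition is Samuelson's observation that optimal forecasts are martingales [24]. As time advances, the forecast is revised by $p\,dW$. It is therefore as rough as Brownian motion, however smooth the series is, and Brownian motion has coefficients of order $1/i$.

**Proposition 2.** *As $H\to\infty$,*
$$V_H=V+\frac{A+o(1)}H,\qquad A=\frac{\beta^2}4\sum_{l}\Big(\int_0^{s_l}\psi\Big)^2 .$$

#### 3.2.4 Approximation Loss and the Total

**Theorem 3 (scaling law).** *Let $d=\sqrt{\alpha JHD}/\pi$. As $H$, $N/H$ and $D/H$ tend to infinity, with $N=\infty$ allowed,*
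$$\boxed{\;L^*(H,N,D)=V_H+(1+o(1))\,\frac{\alpha|p|^2H}{\pi^2}\left(\frac1N+\frac1d\arctan\frac Nd\right).\;}$$
*In particular,*
$$L^*(H,\infty,D)=V_H+(C_*+o(1))\sqrt{H/D},\qquad C_*=\tfrac12|p|^2\sqrt{\alpha/J}.$$

No relation between the three rates is required. Equivalently, the relative error is below any given $\varepsilon$ once all three quantities exceed a constant. So the orders $N^{-1}$ and $D^{-1/2}$ also hold at each sufficiently large fixed horizon.

The number $d$ separates two phases. **For $N\ll d$** the dimension limits the loss. **For $N\gg d$** the data do.

### 3.3 Optimal Horizon

**Corollary 4.** *Suppose $A>0$, and put $H^*=(2A/C_*)^{2/3}D^{1/3}$. As $D\to\infty$,*
$$\inf_{H>0}L^*(H,\infty,D)-V\sim\frac{3A}{H^*}\asymp D^{-1/3}.$$
*A sequence of horizons attains this asymptotic value if and only if $H\sim H^*$.*

The Zipf exponent affects the constant in $H^*$, but not its growth rate.

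## 4 Consequences for Model Design

### 4.1 Dense Networks Can Barely Beat a Linear Model

**Corollary 5.** *Let $S=1$ and $N=\infty$. In the limit of Theorem 3, ridge regression with penalty $(H/\pi d)^\alpha$ satisfies*
$$\frac{L_{\rm ridge}-V_H}{L^*-V_H}\to\frac{4(\alpha-1)}{\alpha^2\sin(\pi/\alpha)}\le\frac4\pi .$$
*The limit is $1$ when $\alpha=2$.*

### 4.2 Downsampling in Logarithmic Time Changes the Exponent

Fix $\varepsilon\in(0,1)$. Put $H'=\min(H,D)$ and $n=\lceil D^\varepsilon\rceil$. Consider the features
$$\int_{1/D}^{H'}X(u)\,\sin\!\Big(\pi j\,\frac{\log(Du)}{\log(DH')}\Big)\frac{du}{\sqrt u},\qquad j=1,\dots,n. \tag{2}$$
They do not depend on $f$. They combine low-pass filtering [6] with the older idea of a logarithmically compressed memory [25].

**Theorem 6.** *For all $H\ge4$ and all $D\ge D_0(\varepsilon)$, least squares on the features (2) has loss at most*
$$V+C\,(H^{-1}+D^{-1+\varepsilon}),$$
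*where $C$ does not depend on $H$ or $D$.*

This bound never deteriorates as $H$ grows. **The $D^{-1/3}$ barrier therefore comes from rotation invariance, since the same data support a much faster rate.**

## 5 Discussion and Conclusion

### 5.1 Limitation and Discussion

The series is Gaussian and continuously observed. A fixed sampling step or noise floor cuts off the Zipf tail, and we then expect Theorem 3 to apply only while $d$ is below the cutoff.

Training windows are independent, as when they are cropped from a large corpus. Densely overlapping windows from one short record are not covered. The limits are also not uniform in the lead times.

The variable $N$ counts input components, not parameters. The learner attaining Theorem 3 is tuned using $\alpha$, $p$ and $\Sigma$. Patching, convolution, instance normalization and Adam can break rotation invariance, so the lower bound need not apply to them. We report no experiments.

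### 5.2 Conclusion

In forecasting, the input and the target come from the same process, and this fixes the source condition. For dense learners it yields exponents $1$ in dimension, $1/2$ in data, and $1/3$ at the optimal long-memory horizon. A better data exponent requires a learner that breaks the rotational symmetry of its input.

## Appendix A. More about the Principal Components: Proof of Theorem 1

In this appendix $Y=\sum_l a_lx(s_l)$ is a fixed scalar target, and $p=\sum_la_l\psi(s_l)$ may be zero. The vector statement follows coordinate by coordinate.

We add white noise of level $\lambda$ to the window and measure its effect on the forecast. Put $\delta=\lambda^{1/\alpha}$. Limits are taken as $H\to\infty$ and $\lambda\to0$, at arbitrary rates, and constants do not depend on $H$ or $\lambda$. We write $\hat g(\omega)=\int g(u)e^{-\mathrm i\omega u}du$, and $\check q$ for the inverse transform.

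### A.1 Spectral factors

We repeatedly use a standard estimate. Suppose $|\Theta^jq|\le C_j(|\omega|^a+|\omega|^b)$ for all $j\ge0$, where $-1<a\le b$. Then $\check q$ is smooth away from $0$, and
$$|\check q(t)|\le C(|t|^{-1-a}+|t|^{-1-b}), \tag{3}$$
with $C$ linear in finitely many $C_j$. To prove this, cut smoothly at $|\omega|\approx1/|t|$ and integrate by parts above the cut.

If $a=b=0$ and $q(0\pm)=0$, then $t\check q(t)\to0$ as $t\to\infty$. Indeed, each $\Theta^jq$ then vanishes at $0$ by interpolation, and dominated convergence applies to the same calculation for $q(\cdot/t)$. Interpolation also gives $\Theta\log f\to-\alpha$ at infinity and $\Theta\log f\to-\beta$ at zero.

For an even function $\ell$ with all $\Theta^j\ell$ bounded, $j\ge1$, define the outer function [26]
$$O_\ell(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{z\,\ell(\xi)}{z^2+\xi^2}d\xi\Big),\qquad \operatorname{Re}z>0 .$$
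Its boundary value at $\mathrm i\omega$ is $e^{\ell/2+\mathrm i\phi_\ell}$. The phase $\phi_\ell$ is odd, and for $\omega>0$ it is given by Bode's formula
$$\phi_\ell(\omega)=\frac1{2\pi}\int_0^\infty(\Theta\ell)(\omega y)\,\kappa(y)\frac{dy}y,\qquad \kappa(y)=\log\Big|\frac{1+y}{1-y}\Big|. \tag{4}$$
Here $\int_0^\infty\kappa\,dy/y=\pi^2/2$.

For $0\le\lambda\le1$ let $\Psi_\lambda=O_{\log(f+\lambda)}$. Then
$$\Psi_\lambda(\mathrm i\omega)=\sqrt\lambda+\hat\psi_\lambda(\omega),\qquad \psi_\lambda\in L^2(0,\infty),\qquad\psi_0=\psi .$$
For $\lambda>0$, this holds because $\Psi_\lambda=\sqrt\lambda\,O_{\log(1+f/\lambda)}$ and $\log(1+f/\lambda)\in L^2$. Hence $|\Psi_\lambda-\sqrt\lambda|\le\sqrt f+\sqrt\lambda\,|\phi_{\log(1+f/\lambda)}|$ is square integrable on the axis, and Smirnov's theorem puts $\Psi_\lambda-\sqrt\lambda$ in the Hardy space.

Inverting $|\Psi_\lambda|^2=f+\lambda$ gives
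$$k(t)=\sqrt\lambda\,\psi_\lambda(t)+\int_0^\infty\psi_\lambda(t+v)\psi_\lambda(v)\,dv\qquad(t>0). \tag{5}$$
So for $\lambda>0$ the limit $\psi_\lambda(0+)$ exists. Computing $\lim_{z\to\infty}z(\Psi_\lambda(z)-\sqrt\lambda)$ and then rescaling $\omega=y/\delta$ gives
$$\sqrt\lambda\,\psi_\lambda(0+)=\frac\lambda\pi\int_0^\infty\log\Big(1+\frac f\lambda\Big)d\omega\sim\frac{\lambda}{\delta\sin(\pi/\alpha)} . \tag{6}$$

Let $\theta_\lambda=\overline{\Psi_\lambda}/\Psi_\lambda$ on the axis. By (4), each $\Theta^j\theta_\lambda$ is bounded uniformly in $\lambda$. Also $|\Theta^j\hat\psi^{\pm1}|\le C_j|\hat\psi|^{\pm1}$ and $\theta_0(0\pm)=e^{\pm\mathrm i\pi\beta/2}$. Put $\sigma=\sin(\pi\beta/2)<1$. From (3) and the remark after it, for $t>0$,
$$|\psi^{(j)}(t)|\le C_jt^{\beta/2-1-j},\qquad|\check\theta_\lambda(t)|\le \frac Ct,\qquad \lim_{t\to\infty}t\,\check\theta_0(t)=-\frac\sigma\pi . \tag{7}$$

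### A.2 Noise acts as a delay

**Lemma A.1.** *Fix $1<\gamma<\min(\alpha,2)$. There is $\tau\sim\delta/\sin(\pi/\alpha)$ such that*
$$|\psi_\lambda(t)-\psi(t)-\tau\psi'(t)|\le C\delta^\gamma t^{\beta/2-1}\qquad(t\ge s_1).$$
*Moreover, $\theta_\lambda-\theta_0=q_0+q_1$ with $|q_0|\le C\lambda$ and $|\Theta^jq_1|\le C_j\delta|\omega|$ for all $j\ge0$.*

*Proof.* We have $\Psi_\lambda=\Psi_0O_\ell$ with $\ell=\log(1+\lambda/f)$. Assumption 3 gives $|\Theta^j\ell|\le C_j\min(1,\lambda/f)$ for $j\ge1$. Split $\ell=\ell_0+\ell_1$ by a fixed smooth cutoff, with $\ell_0$ supported in $|\omega|\le2$ and $\ell_1$ in $|\omega|\ge1$.

All $\Theta^j\ell_0$ and $\Theta^j\phi_{\ell_0}$ are $O(\lambda)$. For $j\ge1$,
$$|\Theta^j\ell_1|\le C_j\min(1,|\delta\omega|^\alpha)\le C_j|\delta\omega|^\gamma .$$

In (4), write $\kappa=2/y+(\kappa-2/y)$. The first part contributes exactly $\tau\omega$ to $\phi_{\ell_1}$, where, by dominated convergence,
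$$\tau=\frac1\pi\int_0^\infty\frac{\ell_1(\xi)}{\xi^2}d\xi\sim\frac\delta\pi\int_0^\infty\frac{\log(1+y^\alpha)}{y^2}dy=\frac{\delta}{\sin(\pi/\alpha)} .$$
Since $\int_0^\infty|\kappa-2/y|\,y^{\gamma-1}dy<\infty$, we get $|\Theta^j(\phi_{\ell_1}-\tau\omega)|\le C_j|\delta\omega|^\gamma$.

It follows that $\Theta^j(O_\ell(\mathrm i\omega)-1-\mathrm i\tau\omega)$ is $O(\lambda+|\delta\omega|^\gamma)$ for $|\delta\omega|\le1$, and $O(|\delta\omega|^\alpha)$ otherwise. Both bounds are $O(\delta^\gamma(1+|\omega|^\alpha))$. Multiplying by $\hat\psi$ and applying (3) proves the first claim.

For the second, take $q_1=\theta_0(e^{-2\mathrm i\phi_{\ell_1}}-1)$. The estimates above and (4) give $|\Theta^j\phi_{\ell_1}|\le C_j\min(1,\delta|\omega|)$, which bounds $q_1$. The remainder $q_0$ is at most $2|\phi_{\ell_0}|$ in modulus. ∎

### A.3 The finite window

For $w\in L^2[0,H]$ put $\Lambda_\lambda w=\sqrt\lambda\,w+\psi_\lambda*w$. Then $\|\Lambda_\lambda w\|^2=\langle w,(K+\lambda)w\rangle$. Let $\mathcal W_\lambda\subset L^2(0,\infty)$ be the closure of the range of $\Lambda_\lambda$.

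Let $U_\lambda$ be the unitary Fourier multiplier $\theta_\lambda$, and define
$$T_\lambda=1_{(H,\infty)}U_\lambda1_{(0,\infty)},\qquad\Gamma_\lambda=1_{(H,\infty)}U_\lambda1_{(-\infty,0)} .$$

**Lemma A.2.** *The kernel of $T_\lambda$ in $L^2(0,\infty)$ is $\mathcal W_\lambda$.*

*Proof.* The function $U_\lambda\Lambda_\lambda w$ has transform $\overline{\Psi_\lambda}\hat w$, so it is supported in $(-\infty,H]$. This gives one inclusion.

Conversely, let $T_\lambda v=0$ and define $w$ by $\hat w=\hat v/\Psi_\lambda$. Comparing outer functions gives $|1/\Psi_\lambda(z)|\le C|1+z|^{\alpha/2}$. By Paley–Wiener, the distribution $w$ is supported in $[0,\infty)$. Since also $\hat w=\widehat{U_\lambda v}/\overline{\Psi_\lambda}$, it is supported in $(-\infty,H]$.

If $\lambda>0$, then $w\in L^2[0,H]$ and we are done. If $\lambda=0$, then $w$ lies in the Sobolev space of order $-\alpha/2$. Shrinking its support and mollifying approximates it in that space by smooth functions supported in $[0,H]$. On distributions with this support, the squared Sobolev norm dominates $\int f|\hat w|^2$ up to a constant depending on $H$. Hence $v\in\mathcal W_0$. ∎

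Rescale $u=H(1+y)$ and $v=-Hy'$ in the kernel $\check\theta_0(u-v)$ of $\Gamma_0$. Let $M$ be the operator on $L^2(0,\infty)$ with kernel $(1+y+y')^{-1}$. By (7) and Hilbert's inequality $\|M\|\le\pi$,
$$\Gamma_0\to-(\sigma/\pi)M\quad\text{in operator norm.} \tag{8}$$

By Lemma A.1 and (3), $|\check q_1(t)|\le C\delta t^{-2}$. So $\|\Gamma_\lambda-\Gamma_0\|=O(\delta)$, and $\|\Gamma_\lambda\|\le\sigma+o(1)$. Since $T_\lambda T_\lambda^*=I-\Gamma_\lambda\Gamma_\lambda^*$, the projections of $g$ and $g'$ onto $\mathcal W_\lambda^\perp$ have inner product
$$\Delta_\lambda(g,g')=\langle T_\lambda g,(I-\Gamma_\lambda\Gamma_\lambda^*)^{-1}T_\lambda g'\rangle . \tag{9}$$

Associate with $Y$ the function $g_\lambda(u)=\sum_la_l\psi_\lambda(s_l+u)1_{u>0}$. Associate with $x(0)$ the function $\psi_\lambda$; its coefficients are $\mathbb E[x(0)z_i]=\sqrt{\lambda_i}e_i(0)$.

By (5), $\langle g_\lambda,\Lambda_\lambda w\rangle=\operatorname{Cov}(Y,\langle w,X\rangle)$, and likewise for $x(0)$. The functions $\Lambda_\lambda e_i/\sqrt{\lambda_i+\lambda}$ form an orthonormal basis of $\mathcal W_\lambda$. Thus for any two such targets $Y,\tilde Y$,
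$$\sum_ib_i\tilde b_i\frac{\lambda_i}{\lambda_i+\lambda}=\langle g_\lambda,\tilde g_\lambda\rangle-\Delta_\lambda(g_\lambda,\tilde g_\lambda). \tag{10}$$
Define $R_\lambda(Y,\tilde Y)=\sum_ib_i\tilde b_i\,\lambda/(\lambda_i+\lambda)$.

**Lemma A.3.**
$$R_\lambda(Y,Y)=\frac{(p^2+o(1))\,\delta}{\sin(\pi/\alpha)},\qquad R_\lambda(Y,x(0))=(p+o(1))\sqrt\lambda,\qquad R_\lambda(x(0),x(0))\sim\frac{\lambda}{\delta\sin(\pi/\alpha)} .$$

*Proof.* Lemma A.1 gives $g_\lambda=g_0+\tau g_0'+O(\delta^\gamma)$ in $L^2(0,\infty)$. Since $-2\langle g_0,g_0'\rangle=g_0(0+)^2=p^2$,
$$\|g_0\|^2-\|g_\lambda\|^2=\tau p^2+o(\delta).$$

Next we show that $(T_\lambda-T_0)g_0=O(\delta)$. The multiplier $q_0$ contributes $O(\lambda)$. To handle $q_1$, write $g_0$ as a bounded function supported in $[0,1]$ plus a function on $\mathbb R$ with square-integrable derivative. Use $|\check q_1(t)|\le C\delta t^{-2}$ on the first piece and $|q_1|\le C\delta|\omega|$ on the second.

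Hence $T_\lambda g_\lambda=T_0g_0+O(\delta)$. Also $\|T_0g_0\|\to0$, because $U_0g_0\in L^2$. By (9),
$$\Delta_\lambda(g_\lambda,g_\lambda)-\Delta_0(g_0,g_0)=O(\delta\|T_0g_0\|+\delta^2)=o(\delta).$$
Subtracting (10) at $\lambda$ from (10) at $0$ proves the first formula.

The transform of $U_\lambda\psi_\lambda$ is $\overline{\Psi_\lambda}-\sqrt\lambda\,\theta_\lambda$. So $T_\lambda\psi_\lambda=-\sqrt\lambda\,\check\theta_\lambda1_{(H,\infty)}$, which has norm $O(\sqrt{\lambda/H})$.

The variable $x(0)$ lies in the closed span of the $z_i$. Therefore (5) and (10) give
$$R_\lambda(Y,x(0))=\sqrt\lambda\,g_\lambda(0+)+o(\sqrt\lambda),\qquad R_\lambda(x(0),x(0))=\sqrt\lambda\,\psi_\lambda(0+)+O(\lambda/H).$$
Apply Lemma A.1 and (6). ∎

### A.4 Endpoint values of the eigenfunctions

Lemma A.3 controls averages over broad spectral bands. The following dilation identity, of Rellich–Pohozaev type, gives access to individual components.

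**Lemma A.4.** *We have*
$$\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\sim\frac{H}{\alpha\delta\sin(\pi/\alpha)},\qquad\sum_i|He_i(0)^2-\alpha|\frac{\lambda_i}{\lambda_i+\lambda}=o(H/\delta).$$

*Proof.* Let $e(u)=e_i(H-u)$, extended by zero. It satisfies $k*e=\lambda_ie$ on $[0,H]$. Its derivative is square integrable there, since $\omega f$ is bounded.

The function $-\Theta\hat e$ is the transform of the measure $(ue)'$. This measure has density $e+ue'$ on $(0,H)$ and an atom $-He(H)$ at $H$. Integrating by parts in $\omega$, and then in $u$,
$$\frac1{2\pi}\int(-\Theta f)|\hat e|^2=\lambda_i-2\lambda_i\Big[\int_0^He\,(e+ue')\,du-He(H)^2\Big]=\lambda_iHe_i(0)^2 .$$

Given $\varepsilon>0$, choose $\Omega$ such that $|\Theta f+\alpha f|\le\varepsilon f+Cf1_{|\omega|\le\Omega}$. Let $K_\Omega\le K$ be the operator with spectral density $f1_{|\omega|\le\Omega}$. The identity gives
$$\sum_i|He_i(0)^2-\alpha|\frac{\lambda_i}{\lambda_i+\lambda}\le\varepsilon\sum_i\frac{\lambda_i}{\lambda_i+\lambda}+C\operatorname{tr}\big[K_\Omega^{1/2}(K+\lambda)^{-1}K_\Omega^{1/2}\big]. \tag{11}$$

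The operator in brackets is at most $I$ and at most $K_\Omega/\lambda$. For any orthogonal projection $\Pi$, its trace is therefore at most $\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)K_\Omega)/\lambda$.

Take $\Pi$ to project onto piecewise polynomials of degree less than $j=\lceil\log(1/\lambda)\rceil$ on $\lceil H\rceil$ equal intervals. Taylor expansion of $e^{\mathrm i\omega u}$ gives $\operatorname{tr}((I-\Pi)K_\Omega)\le k(0)H(\Omega^j/j!)^2$. So the last term of (11) is $O(H\log(1/\lambda))=o(H/\delta)$.

Finally, Lemma A.3 says that $\sum_iHe_i(0)^2\lambda_i/(\lambda_i+\lambda)\sim H/(\delta\sin(\pi/\alpha))$. Combine this with (11) and let $\varepsilon\to0$. ∎

### A.5 Conclusion of the proof

Let $H\to\infty$ and $d/H\to\infty$, where $d$ is any positive number. Set
$$\lambda=\Big(\frac H{\pi d}\Big)^\alpha,\qquad\mu_i=\frac{\lambda_i}\lambda,\qquad B_i=\frac{\pi d\,b_i}{\sqrt{\alpha H}},\qquad E_i=\sqrt{H/\alpha}\;e_i(0).$$
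Inside integrals, write $\mu=y^{-\alpha}$. We claim that for every $G\in C[0,\infty]$,
$$\frac1d\sum_i\frac{G(\mu_i)\mu_i}{1+\mu_i}\to\int_0^\infty\frac{G(\mu)\mu}{1+\mu}dy,\qquad \frac1d\sum_i\frac{G(\mu_i)B_i^2}{1+\mu_i}\to p^2\int_0^\infty\frac{G(\mu)}{1+\mu}\frac{dy}{y^2}, \tag{12}$$
$$\frac1d\sum_i\frac{G(\mu_i)\sqrt{\mu_i}\,B_iE_i}{1+\mu_i}\to p\int_0^\infty\frac{G(\mu)\sqrt\mu}{1+\mu}\frac{dy}y . \tag{13}$$

For $G_r(\mu)=(1+\mu)/(r+\mu)$ with $r>0$, these are Lemmas A.3 and A.4 at noise level $r\lambda$. The limits match because
$$\int_0^\infty\frac{dy}{1+y^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)},\qquad\int_0^\infty\frac{r\,d\mu}{\sqrt\mu\,(r+\mu)}=\pi\sqrt r .$$
The span of the $G_r$ is dense in $C[0,\infty]$, by partial fractions and Stone–Weierstrass. The three functionals are uniformly bounded: the first two by positivity, and the third by Cauchy–Schwarz and Lemma A.4. This proves the claim.

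The measures in (12) are positive and their limits have no atoms. The first limit gives $d^{-1}\#\{i:\mu_i>y^{-\alpha}\}\to y$. Hence $\mu_{\lceil yd\rceil}\to y^{-\alpha}$, locally uniformly in $y>0$, which is the eigenvalue claim. It also follows that **if $N/d\to\nu\in[0,\infty]$, then (12) holds with the sums restricted to $i\le N$ and the integrals to $y\le\nu$.**

Let $\varphi\ge0$ be continuous with compact support in $(0,\infty)$. Expand the square and apply (12), (13) and Lemma A.4:
$$\frac1d\sum_i\varphi(\mu_i)\big(B_i-p\mu_i^{1/\alpha}E_i\big)^2\to(1-2+1)\,p^2\int_0^\infty\varphi(\mu)\frac{dy}{y^2}=0 .$$
Since $E_i\ge0$, we have $(E_i-1)^2\le|E_i^2-1|$. So for every fixed $R>1$,
$$\frac1d\sum_{d<i\le Rd}(B_i-pd/i)^2\to0 .$$
By (12), $d^{-1}\sum_{i>Rd}B_i^2\to p^2/R$, and the same holds with $pd/i$ in place of $B_i$. Let $R\to\infty$ and take $d=n$. This proves Theorem 1. ∎

## Appendix B. Details about the Loss

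### B.1 Bayesian loss: proof of Proposition 2

It suffices to treat $Y=x(s)$. By (10), $V_H-V=\Delta_0(g_0,g_0)$.

Write $g_0=\psi(s+\cdot)-g^-$, where $g^-=\psi(s+\cdot)1_{(-s,0)}$. The function $U_0\psi(s+\cdot)$ is supported in $(-\infty,-s]$, so $T_0g_0=-\Gamma_0g^-$. By (7), uniformly in $y>0$,
$$H\,(T_0g_0)(H(1+y))=\Big(\frac\sigma\pi\int_0^s\psi+o(1)\Big)v(y),\qquad v(y)=\frac1{1+y}.$$
By (8) and (9), $H(V_H-V)\to(\int_0^s\psi)^2\,\mathcal I$, where
$$\mathcal I=\frac{\sigma^2}{\pi^2}\big\langle v,(I-\sigma^2M^2/\pi^2)^{-1}v\big\rangle .$$

We use the Mehler–Fock diagonalization [27]. The Legendre functions $P_{-1/2+\mathrm i\xi}(1+2y)$ equal $1$ at $y=0$. They are generalized eigenfunctions of $M$ with eigenvalue $\pi/\cosh\pi\xi$, and their Plancherel measure is $2\xi\tanh(\pi\xi)\,d\xi$ on $\xi>0$.

Since $v$ is the kernel of $M$ at $y'=0$, its transform is $\pi/\cosh\pi\xi$. Integrating by parts,
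$$\mathcal I=2\sigma^2\int_0^\infty\frac{\xi\tanh\pi\xi}{\cosh^2\pi\xi-\sigma^2}d\xi=-\frac1{\pi^2}\int_0^\infty\log\Big(1-\frac{\sigma^2}{\cosh^2t}\Big)dt .$$
Put $\sigma=\sin a$. Differentiating and substituting $\tanh t$ gives $d\mathcal I/da=2a/\pi^2$. Hence $\mathcal I=a^2/\pi^2=\beta^2/4$. ∎

### B.2 Reduction for Theorem 3

From now on $d=\sqrt{\alpha JHD}/\pi$. In the limit of Theorem 3,
$$d/H\to\infty,\qquad d/D\to0,\qquad d/\sqrt D\to\infty .$$
Put $\eta=d/(JD)=\alpha H/(\pi^2d)$. Passing to subsequences, assume $N/d\to\nu\in[0,\infty]$.

We have $d/N+\arctan(N/d)\ge\pi/2$. So by (1) and Theorem 1, it suffices to prove
$$\inf\mathcal E=|p|^2\eta\,(\arctan\nu+o(1)). \tag{14}$$
The residual $\xi=Y-\sum_{i\le N}b_iz_i$ is Gaussian and independent of the input. Its covariance tends to $\Sigma$, by Theorem 1 and Proposition 2.

### B.3 Lower bound

We may assume $\nu>0$. Fix $0<y_0<y_1<\nu$ and an integer $m\ge2$. Split the indices in $(y_0d,y_1d]$ into consecutive blocks $I$ of size $m$, discarding a remainder. Let $\rho_I$ be the logarithm of the ratio of the largest to the smallest eigenvalue in $I$. Theorem 1 gives
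$$\sum_I\sqrt D\,\rho_I=O(\sqrt D)=o(d),\qquad\sum_ID\sum_{i\in I}|b_i-c_ip|^2=o(d).$$
After discarding $o(d)$ blocks, we therefore have, uniformly over the rest,
$$\sqrt D\,\rho_I\to0,\qquad D\sum_{i\in I}|b_i-c_ip|^2\to0. \tag{15}$$

Apply independent Haar orthogonal matrices $O_I$ to the input coordinates in these blocks, using the same matrices for all training and test inputs. This does not change the learner's loss, which we may assume finite.

**Step 1: from prediction to estimation.** Let
$$G=\Big\langle F-\sum_{i\le N}b_iz_i,\;p\Big\rangle\Big/|p|^2 ,$$
so that $\mathcal E\ge|p|^2\,\mathbb EG^2$. Condition on the rotations, the training data and the learner's randomness. The test blocks $z_I$ are independent, so the conditional mean of $G^2$ is at least $\sum_I\operatorname{Var}(\mathbb E[G\mid z_I])$.

Fix a block $I$, with smallest eigenvalue $\lambda_I$. Put $L=\operatorname{diag}(\sqrt{\lambda_i/\lambda_I})_{i\in I}$. The learner sees this block as $\sqrt{\lambda_I}\,u$, where $u=O_ILz_I$. Then
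$$\mathbb E[G\mid z_I]=F_I(u)-\langle w,u\rangle,\qquad w=O_IL^{-1}\big(\langle b_i,p\rangle/|p|^2\big)_{i\in I}.$$
Here $F_I$ is the average of $\langle F,p\rangle/|p|^2$ over the other test coordinates. It depends on $O_I$ only through the training data.

The density of $u$ is at least $e^{-m\rho_I/2}$ times the standard Gaussian density $\gamma_m$. By Bessel's inequality under $\gamma_m$,
$$\operatorname{Var}(\mathbb E[G\mid z_I])\ge e^{-m\rho_I/2}|\hat w-w|^2,\qquad\hat w=\int uF_I(u)\gamma_m(u)\,du .$$

Put $\vartheta=\sqrt{JD}\,O_I(c_i)_{i\in I}$. It is uniform on the sphere of squared radius $r^2=\sum_{i\in I}d^2/i^2$. By (15), $\sqrt{JD}\,w=\vartheta+o(1)$. Project $\sqrt{JD}\,\hat w$ onto a fixed large ball and call the result $\hat\vartheta$. Then
$$JD\,|\hat w-w|^2\ge|\hat\vartheta-\vartheta|^2-o(1),$$
and $|\hat\vartheta-\vartheta|^2$ is bounded.

**Step 2: the limiting experiment.** Reveal all rotations except $O_I$. The other input coordinates are independent of block $I$, and their contribution can be subtracted from each label. The informative data are then $D$ independent pairs
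$$\Big(u_j,\ \sum_{i\in I}b_iz_{ji}+\xi_j\Big).$$

Compare these with the ideal pairs
$$\big(u_j,\ p\langle\vartheta,u_j\rangle/\sqrt{JD}+\xi_j\big),\qquad u_j\sim\mathcal N(0,I_m).$$
For each value of $O_I$, the Kullback–Leibler divergence between the two samples is at most
$$C_mD\Big(\rho_I^2+\sum_{i\in I}|b_i-c_ip|^2\Big)=o(1).$$
The loss is bounded, so replacing the data by the ideal data changes its expectation by $o(1)$.

Given the $u_j$, the ideal model is a Gaussian shift in $\vartheta$. Its information matrix is $(1+o(1))D^{-1}\sum_ju_ju_j^\top$, which tends to $I_m$ in probability. Its sufficient statistic therefore converges in total variation, uniformly in $\vartheta$, to $\vartheta+\zeta$ with $\zeta\sim\mathcal N(0,I_m)$.

**Step 3: the Bayes risk.** In this last experiment the posterior mean is parallel to the observation, by symmetry. So the risk is at least the mean squared distance from $\vartheta$ to the line through $\vartheta+\zeta$. This equals
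$$r^2\,\mathbb E\frac{\zeta_2^2+\dots+\zeta_m^2}{(r+\zeta_1)^2+\zeta_2^2+\dots+\zeta_m^2}.$$
For a block located at $i\approx yd$ we have $r^2=m/y^2+o(1)$. By the law of large numbers, the risk is at least $(1-\epsilon_m)m/(1+y^2)-o(1)$. Here $\epsilon_m\to0$ as $m\to\infty$, uniformly for $y\in[y_0,y_1]$.

Summing over blocks gives, uniformly over learners,
$$\mathcal E\ge\frac{|p|^2d}{JD}\Big((1-\epsilon_m)\int_{y_0}^{y_1}\frac{dy}{1+y^2}-o(1)\Big).$$
Let $m\to\infty$, then $y_0\to0$ and $y_1\to\nu$. This is the lower bound in (14). ∎

### B.4 Upper bound

Use $\lambda$ and $\mu_i$ from Section A.5. First consider a scalar target $\sum_la_lx(s_l)$. Write $p_0=\sum_la_l\psi(s_l)$, and let $v_0$ be its limiting residual variance.

**One ridge estimator.** Minimize $D^{-1}\sum_j(Y_j-\langle w,X_j^{(N)}\rangle)^2+r\lambda|w|^2$ for fixed $r>0$, and write the prediction as $\sum_{i\le N}\hat b_iz_i$. Let $Z=(z_{ji})$ and define
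$$P=\operatorname{diag}\frac{\mu_i}{\mu_i+r},\qquad \Xi=\frac{Z^\top Z}D-I,\qquad Q=P^{1/2}\Xi P^{1/2}.$$
The normal equations give
$$\hat b-Pb=P^{1/2}(I+Q)^{-1}\Big[P^{1/2}\Xi(I-P)b+P^{1/2}Z^\top\xi/D\Big].$$

By (12), $\operatorname{tr}P=O(d)$ and $|(I-P)b|^2=O(\eta)$. In particular, all terms make sense when $N=\infty$. The first term in brackets has mean square at most $2\operatorname{tr}P\,|(I-P)b|^2/D=o(\eta)$. The second has mean square $O(\eta)$.

Gaussian covariance concentration [28] states that, when $\|P\|\le1$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|Q\|\le C\Big(\sqrt{(\operatorname{tr}P+t)/D}+(\operatorname{tr}P+t)/D\Big).$$
Take $t=\sqrt D$, so that this bound is $o(1)$.

Comparing the ridge objective with its value at zero gives $|\hat b|^2\le\frac{Hk(0)}{r\lambda}D^{-1}\sum_jY_j^2$. The moments of this bound are polynomial in $D$, so the exceptional event contributes $o(\eta)$. Therefore
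$$\mathbb E\big|\hat b-Pb-PZ^\top\xi/D\big|^2=o(\eta). \tag{16}$$

**Combinations of ridge estimators.** Take a finite linear combination of ridge estimators with weights $\pi_h$ summing to one. It is rotation invariant. Put $a(y)=\sum_h\pi_h/(1+r_hy^\alpha)$. By (16) and the restricted form of (12),
$$\frac{\mathcal E}\eta\to\int_0^\nu\Big(p_0^2\,\frac{(1-a)^2}{y^2}+Jv_0\,a^2\Big)dy . \tag{17}$$

Apply this to $Y'=p^\top\Sigma^{-1}Y/J$, for which $p_0=1$ and $v_0=1/J$. The integrand becomes
$$\frac1{1+y^2}+(1+y^{-2})\Big(a-\frac1{1+y^2}\Big)^2 .$$

The admissible differences $a-(1+y^\alpha)^{-1}$ form the span of the functions $\mu(1+\mu)^{-2}G_r(\mu)$, $r\ne1$. The factor $\mu(1+\mu)^{-2}$ is positive and lies in $L^2((1+y^{-2})dy)$, and these $G_r$ span a dense subspace of $C[0,\infty]$. So the admissible differences are dense in $L^2((1+y^{-2})dy)$.

That space contains $(1+y^2)^{-1}-(1+y^\alpha)^{-1}$. Hence (17) can be made arbitrarily close to $\arctan\nu$.

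Each coordinate of $Y''=Y-pY'$ has $p_0=0$. For it, a single ridge estimator with large $r$ makes (17) arbitrarily small. Predict $Y$ by $p\hat Y'+\hat Y''$. The triangle inequality gives the upper bound in (14), which completes the proof of Theorem 3. ∎

### B.5 Proof of Corollary 5

When $S=1$ we have $Y=pY'$. Take $a=(1+y^\alpha)^{-1}$ and $\nu=\infty$ in (17). The two terms are equal, by the substitution $y\mapsto1/y$. Their sum is
$$2\int_0^\infty\frac{dy}{(1+y^\alpha)^2}=\frac{2\pi(\alpha-1)}{\alpha^2\sin(\pi/\alpha)}.$$
Divide by $\pi/2$. The bound $4/\pi$ follows from $\sin\pi t\ge\pi t(1-t)$ on $[0,1]$. ∎

## Appendix C. Optimal Horizon: Proof of Corollary 4

Consider any sequence of horizons. After passing to a subsequence, it falls into one of three cases.

**Bounded $H$.** The function $V_H$ is nonincreasing, and $V_H>V$ for all large $H$ because $A>0$. So the excess loss stays bounded away from zero.

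**$H\ge\sqrt D$.** A learner may discard samples, so $L^*$ is nonincreasing in $D$. Apply Theorem 3 with $\lceil H\sqrt D\rceil\ge D$ samples. The excess loss is at least $(C_*+o(1))D^{-1/4}$.

**$H\to\infty$ with $H<\sqrt D$.** Proposition 2 and Theorem 3 give an excess loss of
$$(1+o(1))\Big(\frac AH+C_*\sqrt{\frac HD}\Big)=(1+o(1))\frac A{H^*}\Big(\frac1h+2\sqrt h\Big),\qquad h=\frac H{H^*}.$$
The function $1/h+2\sqrt h$ has its unique minimum, $3$, at $h=1$, and diverges at $0$ and $\infty$. ∎

## Appendix D. Downsampling: Proof of Theorem 6

It suffices to treat $Y=x(s)$. Let $g=\psi(s+\cdot)1_{(0,\infty)}$, and define $w$ by $\hat w=\hat g/\hat\psi$. As in Lemma A.2, $w$ is a distribution supported in $[0,\infty)$. A linear forecast $\langle v,X\rangle$ has loss
$$V+\|v-w\|_f^2,\qquad\|v\|_f^2=\frac1{2\pi}\int f|\hat v|^2 .$$
We approximate $w$ in three steps.

**Smoothing.** Choose a smooth $\rho$ of integral one, supported in $(1,2)$. Put $\rho_D=D\rho(D\,\cdot)$ and $w_D=w*\rho_D$. The function $g$ has one jump and an otherwise square-integrable derivative, so
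$$\|w-w_D\|_f^2=\|g-g*\rho_D\|_2^2\le C/D .$$
By (7), $\Theta^j\hat g\in L^2$ for every $j$. Also $|\Theta^j(\hat\rho(\omega/D)/\hat\psi)|\le C_jD^{\alpha/2}$. Hence
$$\|(u\partial_u)^jw_D\|_2\le C_jD^{\alpha/2}. \tag{18}$$

**Truncation.** With $g^-$ as in Section B.1, $\hat w=e^{\mathrm i\omega s}-\widehat{g^-}/\hat\psi$. Applying (3) to $1/\hat\psi$ gives $|w_D(u)|\le Cu^{-1-\beta/2}$ for $u\ge2$.

Let $v(u)=\chi(u/H')w_D(u)$, where $\chi$ is smooth, equals $1$ on $[0,1/2]$, and vanishes on $[3/4,\infty)$. Pitt's inequality [29] states that $\int|\hat h|^2|\omega|^{-\beta}\le C\int|u|^\beta|h|^2$ for $0\le\beta<1$. Since $f\le C|\omega|^{-\beta}$,
$$\|w_D-v\|_f^2\le C\int_{H'/2}^\infty u^{-2}du\le C/H' .$$

**Low-pass filtering.** The function $v$ has compact support in $(1/D,H')$. View $\sqrt u\,v(u)$ as a function of $\log u$, on an interval of length at most $2\log D$. By (18), its $j$-th derivative has $L^2$ norm at most $C_jD^{\alpha/2}$.

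Truncating its sine series after $n$ terms gives a filter $v_n$ in the span of the filters in (2), with
$$\|v-v_n\|_f^2\le H'k(0)\,\|v-v_n\|_2^2\le C_jD^{1+\alpha}\Big(\frac{\log D}n\Big)^{2j}.$$
For $j$ large enough in terms of $\varepsilon$ and $\alpha$, this is $O(1/D)$.

The best linear forecast from the features (2) therefore has loss at most $V+C/H'$. The features and the target are jointly Gaussian, so least squares on $D$ independent samples multiplies this loss by exactly $1+n/(D-n-1)$. Since $1/H'\le1/H+1/D$, the theorem follows. ∎
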